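\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Open-loop contraction and entrainment without a sign-definite input Jacobian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A feedforward input is known to make a control-affine system contractive if the
symmetrized Jacobian of the drift is bounded above and that of the input field is
recurrently sign-definite on the whole state space. First, we show that
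definiteness is needed only outside a ball, provided that the input field, frozen
at recurrent instants, is up to sign incrementally exponentially stable with a
uniform overshoot. Second, we treat additive inputs, whose Jacobian is zero. For
globally Lipschitz, time-periodic Lur'e systems with a right-invertible linear
part, we prove that some input creates a globally exponentially stable periodic
solution if and only if the unforced solutions converge exponentially to a bounded
set. If the Jacobian of the nonlinearity also varies slowly at infinity, some input
enforces global contraction if and only if the differences of unforced solutions
converge exponentially to a bounded set. In both cases the supremum of the
achievable rates is determined. Examples illustrate the results.
\end{abstract}

\section{Introduction}
A contractive system forgets its initial condition exponentially fast
\cite{LS,FS}. If it is also periodic in time, all its solutions approach one
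periodic solution \cite{RBS}. When the state is not measured, it is natural to ask
whether a signal that depends on time alone can create this behavior.

Arkhis and Efimov \cite[Theorem 2]{AE} obtained a sufficient condition for
$\dot x=f(t,x)+u(t)G(t,x)$. They bound the symmetric part of the Jacobian of $f$
from above, and require that of $G$ to be uniformly sign-definite, for all $x$, on
a recurrent family of time intervals. This excludes input fields that contract in
one region and expand in another, as well as all additive inputs. They ask what can
be done when the input is absent from the Jacobian, and whether the design can rest
on a hypothesis of incremental type.

Several works give partial answers for additive inputs. High-frequency dither
smooths the nonlinearity of a Lur'e system \cite{ZS}, but the smoothed system must
still pass a stability test. Lee, Burghi and Sepulchre \cite{LBS} design inputs
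that stabilize the linearization along one trajectory in several models, and leave
the general existence of such a trajectory for future work. Synchronization by
additive noise is established in \cite{FGS} using monotonicity properties of the
drift at infinity and, in a weaker form, for gradient drifts. On the negative side,
global exponential stability does not guarantee entrainment to a given periodic
input \cite{DS}.

This paper has two contributions. Theorem \ref{t1} strictly extends
\cite[Theorem 2]{AE}: on a bounded region, sign-definiteness is replaced by
incremental stability of the frozen input field. Our main result, Theorem \ref{t3},
gives \emph{necessary and sufficient} conditions, with optimal rates, for
entrainment and for contraction by additive inputs. It concerns globally Lipschitz,
time-periodic Lur'e systems with a right-invertible linear part, and the statement
on contraction also needs a Jacobian that varies slowly at infinity. The conditions
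involve only the large-scale behavior of the unforced solutions, so multistability
and chaos in a bounded region are no obstacle. For this class, both questions of
\cite{AE} are thereby answered. To our knowledge, no such characterization was
available.

The key step is Theorem \ref{t2}, which needs no growth condition: if a ball
absorbs all bounded sets under a time-periodic flow, then the Jacobian evaluated
along some closed curve defines an exponentially stable linear system. The proof
combines a volume estimate with the flag type of an open semigroup, a notion due to
San Martin and Tonelli \cite{ST}; see also \cite{SS,DSU}. The idea of equalizing
the growth rates that are not separated by domination is taken from Bochi and
Morris \cite{BM}. They perturb the matrices, which is not possible here.

\textbf{Notation}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced norm, and
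$\Ball_r=\{x:|x|\le r\}$.
\item $\rho(g)$ is the spectral radius of a matrix $g$. For a set $\mathcal P$ of
matrices, $\mathcal P^N$ is the set of products of $N$ of its elements.
\item $J_F$ is the Jacobian of $F(t,x)$ in its second argument, and $D\Phi$ is the
derivative of a map $\Phi$.
\item Symmetric matrices are ordered as quadratic forms. Smooth means
$\mathcal C^\infty$.
\end{itemize}

\section{Preliminaries}
Consider a forward complete system and its displacement dynamics,
\begin{equation}\label{free}
\dot x=F(t,x),\qquad \dot{\delta x}=J_F(t,x)\,\delta x,\qquad x\in\R^n .
\end{equation}
The field $F$ is called \emph{admissible} if it is measurable in $t$ and
$\mathcal C^1$ in $x$ and if, on bounded sets, $F$ and $J_F$ are bounded and
$J_F(t,\cdot)$ has a modulus of continuity independent of $t$. The flow is denoted
$\phi_{t_0}(t,x)$. For $F$ that is $T$-periodic in $t$, we put
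$\Phi_N=\phi_0(NT,\cdot)$. The estimates below are required for all solutions and
all $t\ge t_0$, and all rates are positive.

\begin{definition}
The system is \emph{contractive} with rate $\lambda$ and overshoot $k$ if
\begin{equation}\label{contr}
|\delta x(t)|\le ke^{-\lambda(t-t_0)}|\delta x(t_0)|.
\end{equation}
It is \emph{incrementally exponentially stable} (IES) if the same estimate holds
for the difference of any two solutions.
\end{definition}

The two properties are equivalent, with the same constants: one implication is the
mean value inequality \cite[Theorem 1]{AE}, and the other follows by
differentiating the flow.

\begin{definition}
The system is \emph{entrained} with rate $\lambda$ if there are a periodic solution
$x_*$ and $k>0$ such that
\[
|x(t)-x_*(t)|\le ke^{-\lambda(t-t_0)}|x(t_0)-x_*(t_0)|,
\]
and, for each $r>0$, \eqref{contr} holds along the solutions with $|x(t_0)|\le r$,
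with an overshoot depending on $r$.
\end{definition}

\begin{definition}
The system is \emph{practically exponentially stable} (PES) with rate $\mu$ if, for
some $k,c>0$,
\begin{equation}\label{pes}
|x(t)|\le ke^{-\mu(t-t_0)}|x(t_0)|+c.
\end{equation}
It is \emph{practically IES} (PIES) with rate $\mu$ if the same estimate holds for
the difference of any two solutions.
\end{definition}

The constant $c$ may be arbitrarily large. We will use two standard facts. The
first is the classical theorem on continuous dependence under integral convergence
(see \cite{Art}), applied to both equations in \eqref{free}. Its hypothesis passes
from the fields to their Jacobians by equicontinuity.

\begin{lemma}\label{cont}
Let $F_j,F$ be admissible on $[0,\tau]\times\R^n$, with bounds and moduli
independent of $j$, and let $F$ be forward complete. If
$\int_0^tF_j(s,x)ds\to\int_0^tF(s,x)ds$ for all $t,x$, then the flows of $F_j$ and
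their derivatives in $x$ converge to those of $F$, uniformly for
$0\le t_0\le t\le\tau$ and bounded $x$.
\end{lemma}

\begin{lemma}\label{rob}
Let $F$ be $\ell$-Lipschitz in $x$, and let $|\dot x-F(t,x)|\le b$. Then
\begin{equation}\label{gron}
|x(t)-\phi_{t_0}(t,x(t_0))|\le b\,(t-t_0)e^{\ell(t-t_0)}.
\end{equation}
If the solutions of $F$ satisfy \eqref{pes} and $0<\mu'<\mu$, then
$|x(t)|\le k'e^{-\mu'(t-t_0)}|x(t_0)|+k'(c+b)$, where $k'$ depends only on
$k,\mu,\mu',\ell$.
\end{lemma}
\begin{proof}
Estimate \eqref{gron} is Gronwall's inequality. Choose $\tau>0$ with
$ke^{-\mu\tau}\le e^{-\mu'\tau}$ and iterate
$|x(t+\tau)|\le e^{-\mu'\tau}|x(t)|+c+b\tau e^{\ell\tau}$. On the last, incomplete
interval use \eqref{pes} and \eqref{gron}.
\end{proof}

\section{Problem statement}
We look for continuous functions of time that make one of the systems
\begin{align}
\dot x&=f(t,x)+u(t)G(t,x),\label{mult}\\
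\dot x&=F(t,x)+Bv(t)\label{add}
\end{align}
contractive or entrained, and for the best possible rates. Here $f,G,F$ are of
class $\mathcal C^1$, $u$ is scalar, and $B$ is a constant matrix. System
\eqref{mult} is that of \cite{AE}. If $B$ has one column, \eqref{add} is its special
case with a constant input field. As in \cite{AE}, we write
\[
A(t,x)=J_f(t,x)+J_f(t,x)^\top,\qquad R(t,x)=J_G(t,x)+J_G(t,x)^\top .
\]

\section{Main results}
\subsection{Control design with a sign-indefinite input Jacobian}

\begin{assumption}\label{a1}
(i) There are a smooth function $u_0$, a locally bounded measurable $\beta\ge0$ and
$M>0$ such that $A(t,x)+u_0(t)R(t,x)\le2\beta(t)I_n$ and $\int_t^{t+1}\beta\le M$
for all $t,x$.

(ii) There are $k,\Delta\ge1$ and instants $(\tau_i)_{i\in\mathbb Z}$ with
$1\le\tau_{i+1}-\tau_i\le\Delta$ such that, for each $i$ and some
$\sigma_i\in\{-1,1\}$, $m_i>0$, $r_i\ge0$:
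\begin{itemize}
\item the frozen system $\dot x=\sigma_iG(\tau_i,x)$ is IES with rate $m_i$ and
overshoot $k$;
\item $\sigma_iR(t,x)\le-2m_iI_n$ for all $|x|\ge r_i$ and all $t$ in a
neighborhood of $\tau_i$.
\end{itemize}
\end{assumption}

No uniformity is required of $m_i$, $r_i$ or the neighborhoods.

\begin{theorem}\label{t1}
Under Assumption \ref{a1}, for every $\lambda>0$ there is a smooth input $u$ that
makes \eqref{mult} contractive with rate $\lambda$.
\end{theorem}
\begin{proof}
Replacing $f$ by $f+u_0G$, assume $u_0=0$. Put $\theta=e^{-(M+\lambda)\Delta}$.
Choose smooth functions $b_i\ge0$ supported in $(0,1)$ with
$4k\exp(-m_i\int_0^1b_i)\le\theta$, and let
\[
u(t)=\sum_i\frac{\sigma_i}{\epsilon_i}\,b_i\Big(\frac{t-\tau_i}{\epsilon_i}\Big),
\]
where $\epsilon_i\in(0,1)$ is small enough for $[\tau_i,\tau_i+\epsilon_i]$ to lie
in the neighborhood from (ii). On bounded time intervals $A+uR$ is bounded above,
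so the system is forward complete. In the time $s=(t-\tau_i)/\epsilon_i$, the
dynamics during the $i$th pulse is
\[
x'=\sigma_ib_i(s)G(\tau_i+\epsilon_is,x)+\epsilon_if(\tau_i+\epsilon_is,x).
\]
Consider a solution on $[s_1,s_2]\subset[0,1]$. Let $s_*$ be its first time in
$\Ball_{r_i}$, or $s_*=s_2$ if there is none. For small $\epsilon_i$, the bounds on
$A$ and $R$ give
\[
|\delta x(s_*)|\le2\exp\Big(-m_i\int_{s_1}^{s_*}b_i\Big)|\delta x(s_1)|.
\]
As $\epsilon_i\to0$, the field tends to $\sigma_ib_i(s)G(\tau_i,x)$, a time change
of the frozen field. Lemma \ref{cont}, applied on $\Ball_{r_i}$, gives for small
$\epsilon_i$
\[
|\delta x(s_2)|\le2k\exp\Big(-m_i\int_{s_*}^{s_2}b_i\Big)|\delta x(s_*)|.
\]
The choice of $\epsilon_i$ is independent of the solution and of $s_1,s_2$. Thus a
complete pulse multiplies $|\delta x|$ by at most $\theta$, and a part of a pulse
by at most $4k$.

An interval $[t_0,t]$ contains at least $(t-t_0)/\Delta-2$ complete pulses and at
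most two incomplete ones. The remaining times contribute a factor of at most
$e^{M(t-t_0+1)}$. Hence \eqref{contr} holds with overshoot $16k^2e^M\theta^{-2}$.
\end{proof}

\begin{remark}
Theorem \ref{t1} contains \cite[Theorem 2]{AE}. There, $R\ge mI_n$ or $R\le-mI_n$
on each of a sequence of intervals $D_j$ separated by bounded gaps. Moreover,
$A\le M_0I_n$ on the gaps and $A\le k_jI_n$ on $D_j$, where $k_j>0$ is the maximum
taken at the start of the proof in \cite{AE}. Condition (ii) then holds with $k=1$,
$r_i=0$ and $\tau_i$ interior to these intervals. For (i), take $u_0$ supported in
the $D_j$, of sign opposite to $R$, with $|u_0|=k_j/m$ on $D_j$ except on a set of
measure $2^{-|j|}/k_j$.
\end{remark}

\begin{remark}
Let $G$ be time-invariant, with $\sigma R\le-2mI_n$ outside a ball. Then the IES
property of $\sigma G$ is also necessary, already for $f=0$. Indeed, if
$\dot x=uG$ is contractive, some time-$s$ map of $\sigma G$ is a strict
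contraction. The forward solutions of $\sigma G$ are bounded, so no forward map can
expand all distances by a factor greater than one. Therefore $s>0$, and iteration,
together with the upper bound on $\sigma R$, gives IES.
\end{remark}

\subsection{Existence of a contracting closed curve}
An additive input cannot change the Jacobian at a point. It can only select the
points that are visited. The next result shows that a good selection exists.

\begin{theorem}\label{t2}
Let $F$ be admissible, $T$-periodic and forward complete, and let $\lambda\ge0$
satisfy
\begin{equation}\label{shrink}
\lim_{N\to\infty}e^{\lambda NT}\inf_{r>0}\frac{\diam\Phi_N(\Ball_r)}{r}=0 .
\end{equation}
Then there are a multiple $\tau$ of $T$ and a smooth $\tau$-periodic curve $\eta$
such that the transition matrix of $\dot z=J_F(t,\eta(t))z$ over $[0,\tau]$ has
norm less than $e^{-\lambda\tau}$.
\end{theorem}

Condition \eqref{shrink} holds with $\lambda=0$ whenever one ball absorbs every
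bounded set. For $B=I_n$, the input $v=\dot\eta-F(t,\eta)$ then makes $\eta$ a
locally exponentially stable solution of \eqref{add}.

The proof relies on the following lemma: if a connected set of matrices has no
stable product, then certain minors cannot all be small.

\begin{lemma}\label{alg}
Let $\mathcal P$ be a nonempty set of invertible $n\times n$ matrices, any two of
which are joined by a smooth path in $\mathcal P$. Suppose that $\rho(g)\ge1$ for
all $g\in\mathcal P^N$ and $N\ge1$. Then there exist an integer $q\ge1$, a matrix
$h\in S:=\bigcup_{j\ge1}\mathcal P^{qj}$, a number $\delta>0$, a decomposition
$\R^n=\bigoplus_iV_i$ in which all $g\in S$ are block lower triangular, and
projections $P_i$ of $V_i$ onto nonzero subspaces $E_i$, such that the minors
$d_i(g):=|\det(P_ig_{ii}|_{E_i})|$ satisfy
\begin{equation}\label{minors}
\min_id_i(hgh)>0,\qquad \max_id_i(hgh)\ge\delta,\qquad\forall g\in S.
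\end{equation}
\end{lemma}

We first state the structure theory that will be used
\cite[Chapters VI--VII]{Kn}, \cite{Ko,BT}. Let $\mathsf G=\mathsf D\mathsf S$, where
$\mathsf S$ is a connected semisimple group of block diagonal matrices (possibly
trivial), and $\mathsf D$ consists of the matrices that are positive scalars on
each block. Let $\mathsf G=\mathsf Ke^{\fa}\mathsf N^+$ be an Iwasawa decomposition
and $\mathsf N^-$ the opposite unipotent group. Denote by $\mathsf M$ and
$\mathsf M'$ the centralizer and normalizer of $\fa$ in $\mathsf K$, and by
$W=\mathsf M'/\mathsf M$ the finite Weyl group. Roots and weights are taken with
respect to $\fa$.
\begin{itemize}
\item[(F1)] A dense set of elements of $\mathsf G$ (the semisimple ones) are
conjugate to commuting products $ke^H$, with $H\in\fa$ and $k$ in a compact
subgroup.
\item[(F2)] $\mathsf G$ is the disjoint union of the cells
$\Omega_w=\mathsf N^-w\mathsf Me^{\fa}\mathsf N^+$, $w\in W$. If a simple reflection
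$s$ occurs in a reduced word for $w$, then $\Omega_w\subset\overline{\Omega_s}$.
\item[(F3)] For a set $\Theta$ of simple roots, let $W_\Theta$ be the group
generated by their reflections, $\fa_\Theta$ its fixed subspace, and $\mathsf L$ the
centralizer of $\fa_\Theta$ in $\mathsf G$. Let
$\mathsf N_\Theta^\pm\subset\mathsf N^\pm$ correspond to the roots that do not
vanish on $\fa_\Theta$. Multiplication is a diffeomorphism from
$\mathsf N^-_\Theta\times\mathsf L\times\mathsf N^+_\Theta$ onto an open set $\Omega$
containing $\Omega_w$ for all $w\in W_\Theta$. The spaces
$\mathsf G/\mathsf L\mathsf N^\pm_\Theta$ are compact.
\item[(F4)] $\mathsf L$ has finitely many components. Its identity component is
$\mathsf K_\Theta e^{\fa}\mathsf K_\Theta$, where $\mathsf K_\Theta$ is a compact
connected group containing a representative $k_w$ of each $w\in W_\Theta$.
\end{itemize}
Step 2 below rederives the flag type of \cite{ST}, and the compact coset in Step 4
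has a counterpart in \cite{SS}. We prove the versions that we need.

\begin{proof}
\emph{Step 1: reduction to an open semigroup.} Let $\fg$ be the span of the
matrices $g\dot\gamma(s)\gamma(s)^{-1}g^{-1}$, where $\gamma$ is a smooth path in
$\mathcal P$ and $g\in\bigcup_{N\ge0}\mathcal P^N$. Conjugation by an element of
$\mathcal P$ maps $\fg$ into, hence onto, itself. Differentiating this property
along paths shows that $\fg$ is a Lie algebra. Let $\mathsf G_0$ be its connected
Lie group, and fix $g_1\in\mathcal P$. Integration along paths gives
$\mathcal P^N\subset\mathsf G_0g_1^N$.

Among all maps $(s_1,\dots,s_N)\mapsto\gamma_1(s_1)\cdots\gamma_N(s_N)$ and all
interior parameter values, choose one of maximal rank. Let $g_0$ be its value, and
let $\mathfrak t\subset\fg$ be the range of its differential multiplied on the right
by $g_0^{-1}$. Appending a factor $g\gamma(s)$ adds the vector
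$g_0g\dot\gamma\gamma^{-1}g^{-1}g_0^{-1}$ to $\mathfrak t$. By maximality,
$\mathfrak t\supset g_0\fg g_0^{-1}=\fg$. Hence $\mathcal P^N$ has interior in
$\mathsf G_0g_1^N$ for all large $N$.

The Zariski closure of the group generated by $g_1$ is an abelian Lie group with
finitely many components, and it normalizes $\fg$. Therefore $g_1^q=e^X$ for some
$q\ge1$ and some $X$ with $[X,\fg]\subset\fg$. Thus $S$ lies in the connected group
with Lie algebra $\mathfrak h=\fg+\R X$.

Choose the $V_i$ so that $\mathfrak h$ is block lower triangular with irreducible
diagonal blocks, and let a bar denote the block diagonal part. Since
$\bar{\mathfrak h}$ acts faithfully and completely reducibly, it is the direct sum
of its center $\mathfrak z$ and the semisimple algebra
$\mathfrak s=[\bar{\mathfrak h},\bar{\mathfrak h}]\subset\bar\fg$. Let $\mathsf S$ be
the connected group of $\mathfrak s$, and $\mathsf G=\mathsf D\mathsf S$. For
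$g\in S$ we can write $\bar g=e^Zs$ with $Z\in\mathfrak z$ and $s\in\mathsf S$. By
Schur's lemma, the eigenvalues of $e^Z$ on $V_i$ all have the same modulus, namely
$c_i(g)=|\det g_{ii}|^{1/\dim V_i}$. Define
\[
\Sigma=\{\operatorname{diag}(c_is_{ii}):\ g\in S,\ \bar g=e^Zs,\ c_i\ge c_i(g)
\text{ for all }i\}\subset\mathsf G .
\]
This is a semigroup. Its elements have spectral radius at least one, because
$\rho(g_{ii})=c_i(g)\rho(s_{ii})$. Its interior $U$ is nonempty, because $S$ has
interior in a coset of $\mathsf G_0$ and $\mathfrak s\subset\bar\fg$. Also,
$\Sigma U\cup U\Sigma\subset U$.

\emph{Step 2: $U$ lies in some $\Omega$.} Suppose that $kg\in U$, where $k$ commutes
with $g$ and lies in a compact subgroup. Since $k^{-j}\to I$ along a subsequence,
\begin{equation}\label{kill}
g^j=(k^{-j}kg)(kg)^{j-1}\in U\quad\text{for some }j\ge1 .
\end{equation}
By (F1), \eqref{kill} and openness, we can choose the Iwasawa decomposition so that
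$a=e^{H_0}\in U$, where $H_0\in\fa$ and $\alpha(H_0)>0$ for all positive roots
$\alpha$. For $\nu_\pm\in\mathsf N^\pm$,
\[
a^{j+1}ga^{j+1}=[a\,a^j\nu_-^{-1}a^{-j}]\;a^j(\nu_-g\nu_+)a^j\;[a^{-j}\nu_+^{-1}a^ja],
\]
and both brackets tend to $a$ as $j\to\infty$. Hence
\begin{equation}\label{strip}
\nu_-g\nu_+\in U\ \Longrightarrow\ a^jga^j\in U\quad\text{for all }j\ge j_0,
\end{equation}
where $j_0$ is independent of $g$ and uniform for $\nu_\pm$ in compact sets.

Consequently, $W_U=\{w:U\cap\Omega_w\ne\emptyset\}$ is the image in $W$ of the
semigroup $U\cap\mathsf M'e^{\fa}$. As $W$ is finite, $W_U$ is a subgroup. By (F2)
and openness, it contains every simple reflection occurring in a reduced word for
one of its elements. So $W_U=W_\Theta$ for some $\Theta$, and $U\subset\Omega$. We
write $g=\nu_-(g)\Lambda(g)\nu_+(g)$ for the factorization in (F3).

\emph{Step 3: $\nu_\pm$ are bounded on $aUa$.} Let $O$ be an open neighborhood of
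$I$ with $Oa\cup aO\subset U$, and let $Y$ be the complement of the image of
$\Omega$ in $\mathsf G/\mathsf L\mathsf N_\Theta^+$. For $g\in aUa$ we have
$Og\subset\Omega$, so the coset of $g$ avoids the open neighborhood $O^{-1}Y$ of
$Y$. It thus stays in a compact subset of
$\Omega/\mathsf L\mathsf N_\Theta^+\cong\mathsf N_\Theta^-$, which bounds $\nu_-(g)$.
The argument for $\nu_+$ is symmetric. By \eqref{strip}, there is a fixed $j_0$ with
\begin{equation}\label{levi}
a^{j_0}\Lambda(g)a^{j_0}\in U,\qquad\forall g\in aUa .
\end{equation}
Moreover,
\begin{equation}\label{dom}
H\in\fa_\Theta,\ e^H\in U\ \Longrightarrow\ \alpha(H)\ge0\text{ for every simple root }\alpha .
\end{equation}
This is clear for $\alpha\in\Theta$. For $\alpha\notin\Theta$, take a nonzero $X'$
in the root space of $-\alpha$ with $e^{X'}a\in U$. Then
$\nu_-(ae^{jH}e^{X'}a^2)=\exp(e^{-\alpha(H_0+jH)}X')$ is bounded in $j$, which
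forces $\alpha(H)\ge0$.

\emph{Step 4: $\mathsf K_\Theta z\subset U$ for some $z\in e^{\fa_\Theta}$.} Represent
each $w\in W_\Theta\setminus\{1\}$ by some $\tilde w\in U\cap\mathsf M'e^{\fa}$, and
let $o=|W|$. Then $\tilde w^o\in\mathsf Me^{\fa}$, and
$e^{jwH_0}\tilde w^o=\tilde wa^j\tilde w^{o-1}\in U$. Write
$\prod_{w\ne1}\tilde w^o=me^{H'}$ with $m\in\mathsf M$ and $H'\in\fa$. For large $j$
we also have $e^{jH_0-H'}=(e^{H_0-H'/j})^j\in U$. Multiplying these elements gives
\[
m\exp\Big(j\sum_{w\in W_\Theta}wH_0\Big)\in U .
\]
The sum lies in $\fa_\Theta$, so \eqref{kill} yields $z_0\in U\cap e^{\fa_\Theta}$.
Take a neighborhood $O'$ of $I$ in $\mathsf K_\Theta$ with $O'z_0\subset U$. By
compactness and connectedness, $(O')^j=\mathsf K_\Theta$ for some $j$. Since $z_0$ is
central in $\mathsf L$, the element $z=z_0^j$ has the required property.

\emph{Step 5: the minors.} The $\mathfrak s$-isotypic components of $V_i$ are
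$\mathfrak z$-invariant, so there is only one. Hence $V_i$ has a highest weight
$\chi_i$, and each of its weights is $\chi_i$ minus a nonnegative combination of
simple roots. Let $E_i$ be the weight space of $\fa_\Theta$ for
$\chi_i|_{\fa_\Theta}$, and let $P_i$ project onto it along the other weight spaces
of $\fa_\Theta$. Then $\mathsf N_\Theta^+$ fixes $E_i$ pointwise, $\mathsf L$
commutes with $P_i$, and $P_i\nu_-=P_i$ on $V_i$ for $\nu_-\in\mathsf N_\Theta^-$.
Therefore $d_i$ is multiplicative on $\mathsf L$, and $d_i(g)=d_i(\Lambda(g))>0$ on
$\Omega$.

We claim that no $g\in U\cap\mathsf L$ has $d_i(g)<1$ for all $i$. Suppose that one
does. By (F4), for arbitrarily large $j$ we can write $g^j=k_1e^Hk_2$ with
$k_1,k_2\in\mathsf K_\Theta$ and $H\in\fa$. By Step 4,
\[
z^2e^{wH}=(k_wk_1^{-1}z)\,g^j\,(k_2^{-1}k_w^{-1}z)\in U,\qquad w\in W_\Theta .
\]
The product of these elements is $e^{H_*}\in U$, with $H_*\in\fa_\Theta$. Since
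$d_i=1$ on the compact group $\mathsf K_\Theta$, for large $j$ we have
\[
e^{\chi_i(H_*)\dim E_i}=d_i(e^{H_*})=\big(d_i(z)^2d_i(g)^j\big)^{|W_\Theta|}<1
\qquad\text{for all }i .
\]
By \eqref{dom}, $\chi_i(H_*)$ is the largest eigenvalue of $H_*$ on $V_i$. Thus
$\rho(e^{H_*})<1$, contrary to Step 1. This proves the claim, and \eqref{levi} now
gives $\max_id_i(g)\ge\min_id_i(a)^{-2j_0}$ for all $g\in aUa$.

Finally, let $h\in S$ be an element that gives rise to $a^2$ in the definition of
$\Sigma$. For $g\in S$, let $\hat g\in\Sigma$ correspond to $g$ with $c_i=c_i(g)$.
Then $a^2\hat ga^2\in aUa$. The matrices $e^Z$ commute with $P_i$, so the ratio
$d_i(hgh)/d_i(a^2\hat ga^2)$ is a positive constant independent of $g$. This proves
\eqref{minors}.
\end{proof}

We can now prove Theorem \ref{t2}.

\begin{proof}
Consider the matrix functions
\begin{equation}\label{relax}
J(t)=\int_0^1J_F(t,\zeta(t,s))\,ds,\qquad t\in[0,T],
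\end{equation}
with $\zeta$ bounded and measurable. They form a convex set, as is seen by
splitting the range of $s$. Let $\mathcal P$ consist of their transition matrices
over $[0,T]$, multiplied by $e^{\lambda T}$. Segments of functions $J$ give smooth
paths in $\mathcal P$. The map $\Phi=e^{\lambda NT}\Phi_N$ satisfies
\begin{equation}\label{secant}
D\Phi(x)\in\mathcal P^N,\qquad \Phi(x)-\Phi(x')\in\mathcal P^N(x-x').
\end{equation}
To see this, take $\zeta(t,s)=s\phi_0(t,x)+(1-s)\phi_0(t,x')$ on each period, with
$x'=x$ for the first relation.

Suppose that all products of elements of $\mathcal P$ have spectral radius at least
one, and apply Lemma \ref{alg}. Let $N$ be a multiple of $q$, let $r>0$, and put
$\varrho=\diam\Phi(\Ball_r)/r$ and $\Psi(x)=h\Phi(hx)$. Since $D\Psi$ is block lower
triangular, the component $\Psi_i$ depends only on $x_1,\dots,x_i$. Let $Q_i$ be the
ball of radius $r/(n\|h\|)$ about zero in $E_i$, so that
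$h(\sum_iQ_i)\subset\Ball_r$.

We choose points $x_i\in Q_i$ successively. Given $x_1,\dots,x_{i-1}$, the map
\[
Q_i\to E_i,\qquad x_i\mapsto P_i\Psi_i(x_1,\dots,x_i),
\]
is injective, by the second relation in \eqref{secant} and the first inequality in
\eqref{minors}. Its Jacobian determinant has modulus $d_i(D\Psi(x))$, and its image
has diameter at most a constant times $\varrho r$. By the change of variables
formula, some $x_i\in Q_i$ satisfies
\[
d_i(D\Psi(x))\le(c_0\varrho)^{\dim E_i},
\]
where $c_0$ is independent of $N$ and $r$. Later choices do not affect this
inequality, so it holds for all $i$ at one point $x$. By \eqref{shrink}, $\varrho$
can be made arbitrarily small. This contradicts the second inequality in
\eqref{minors}.

Hence some product has spectral radius less than one, and one of its powers has norm
less than one. We obtain a function $J$ of the form \eqref{relax} on an interval
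$[0,\tau]$, $\tau\in T\mathbb N$, whose transition matrix has norm less than
$e^{-\lambda\tau}$. This inequality survives uniformly bounded, $L^1$-small changes
of $\zeta$, so we may take $\zeta$ constant on the cells of a rectangular grid. For
$\eta_j(t)=\zeta(t,jt\bmod1)$, the primitives of $J_F(t,\eta_j(t))$ converge to that
of $J$. By Lemma \ref{cont}, the inequality holds for some $\eta_j$. It remains to
approximate $\eta_j$ in $L^1$ by uniformly bounded smooth $\tau$-periodic curves.
\end{proof}

\subsection{Necessary and sufficient conditions for additive inputs}

\begin{assumption}\label{a2}
$F(t,x)=A_0x+\varphi(t,Cx)$, where $C\in\R^{p\times n}$ and
$\varphi:\R\times\R^p\to\R^n$ is $\mathcal C^1$ and $T$-periodic, with bounded
$J_\varphi$. The transfer matrix $\mathcal H(s)=C(sI_n-A_0)^{-1}B$ has rank $p$ for
some $s\in\mathbb C$.
\end{assumption}

For $B=I_n$, every periodic $\mathcal C^1$ field with bounded Jacobian qualifies,
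with $A_0=0$ and $C=I_n$. For $p=1$, one scalar input is enough and the rank
condition reads $\mathcal H\not\equiv0$. It cannot be dropped: if
$\mathcal H\equiv0$, the input has no effect on differences of solutions.

\begin{theorem}\label{t3}
Let Assumption \ref{a2} hold, and let $\lambda\ge0$.
\begin{itemize}
\item[(a)] Some input entrains \eqref{add} with a rate greater than $\lambda$ if and
only if the unforced system is PES with a rate greater than $\lambda$.
\item[(b)] Suppose in addition that
\begin{equation}\label{slow}
\lim_{|y|\to\infty}\ \sup_{t\in\R,\,|z|\le1}\|J_\varphi(t,y+z)-J_\varphi(t,y)\|=0 .
\end{equation}
Then some input makes \eqref{add} contractive with a rate greater than $\lambda$ if
and only if the unforced system is PIES with a rate greater than $\lambda$.
\end{itemize}
In both cases the input can be taken to be a trigonometric polynomial whose period
is a multiple of $T$.
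\end{theorem}

\begin{proof}
\emph{Necessity.} An entrained system is PES with the same rate, and
$Bv=\dot x_*-F(t,x_*)$ is bounded. So Lemma \ref{rob}, applied to the forced field,
gives necessity in (a). If the forced system is IES with rate $\mu>\mu'>\lambda$,
then \eqref{gron} gives, for some large $N$ and a constant $c_N$,
\[
|\Phi_N(x)-\Phi_N(x')|\le e^{-\mu'NT}|x-x'|+c_N .
\]
Iterating, and using the Lipschitz bound on incomplete intervals, we obtain the PIES
property with rate $\mu'$.

\emph{Sufficiency: preparation.} If the unforced system is PIES with rate $\mu$,
then $|\Phi_N(x)|\le ke^{-\mu NT}|x|+c+|\Phi_N(0)|$, so it is PES with any smaller
rate. In both cases we may thus assume \eqref{pes} with $\mu>\lambda$. Fix
$\lambda<\lambda_1<\lambda_2<\mu'<\mu$.

Let $\mathcal N$ be the unobservable subspace of $(C,A_0)$. If $x(t)$ is a solution
and $z\in\mathcal N$, so is $x(t)+e^{A_0t}z$. Applying \eqref{pes} to large multiples
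of $z$ shows that $(C,A_0)$ is detectable. Choose $K$ with $A_0-KC$ Hurwitz, and
replace $A_0$ by $A_0-KC$ and $\varphi(t,y)$ by $\varphi(t,y)+Ky$. This preserves
$F$, $\mathcal N$ and \eqref{slow}, and multiplies $\mathcal H$ on the left by an
invertible rational matrix. So we assume that $A_0$ is Hurwitz. Let $\ell$ bound
$\|J_\varphi\|$ and $\|J_F\|$.

\emph{Step 1: contraction on an arbitrarily large ball.} We claim that for each
$r>0$ there are $\tau\in T\mathbb N$ and a bounded measurable $\tau$-periodic
function $\zeta$ such that the time-$\tau$ map $\Pi_0$ of
\begin{equation}\label{err}
\dot z=A_0z+\varphi(t,Cz+\zeta(t))-\varphi(t,\zeta(t))
\end{equation}
satisfies $\|D\Pi_0\|<e^{-\lambda_2\tau}$ on $\Ball_r$.

For $L\ge1$ put $\varphi_L(t,y)=\varphi(t,Ly)/L$. Let $\psi_L$ be its convolution in
$y$ with a fixed smooth probability density $\kappa$ supported in the unit ball, so
that $|\psi_L-\varphi_L|\le\ell$. The solutions of $A_0x+\varphi_L(t,Cx)$ satisfy
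\eqref{pes} with $c/L$ in place of $c$. By Lemma \ref{rob}, the fields
$A_0x+\psi_L(t,Cx)$ are PES with rate $\mu'$ and constants independent of $L$.

Along a sequence $L\to\infty$, the functions $\varphi_L$ converge weakly-$*$ in
$L^\infty$ on bounded sets. The limit has a representative that is measurable and
$T$-periodic in $t$, $\ell$-Lipschitz in $y$, and zero at $y=0$. Let $\psi$ be its
convolution with $\kappa$. For every continuous $y(\cdot)$, weak-$*$ convergence
gives
\begin{equation}\label{weak}
\int_0^t\psi_L(s,y(s))\,ds\to\int_0^t\psi(s,y(s))\,ds .
\end{equation}
The first two derivatives of $\psi_L$ and $\psi$ in $y$ are uniformly bounded. By
Lemma \ref{cont}, the admissible field $A_0x+\psi(t,Cx)$ is PES with rate $\mu'$,
so it satisfies \eqref{shrink} with $\lambda_2$.

Take $\tau$ and $\eta$ from Theorem \ref{t2} for this field. The time-$\tau$ map of
\[
\dot z=A_0z+\psi(t,Cz+C\eta(t))-\psi(t,C\eta(t))
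\]
has derivative of norm less than $e^{-\lambda_2\tau}$ at zero, hence on some ball
$\Ball_\delta$. By \eqref{weak} and Lemma \ref{cont}, the same holds with $\psi_L$ in
place of $\psi$, for some $L\ge r/\delta$ that we now fix.

Let $\vartheta$ be a bounded measurable $1$-periodic function whose values are
distributed with density $\kappa$, and put $\zeta_j(t)=C\eta(t)-\vartheta(jt)$. This
is the classical dither \cite{ZS}. As $j\to\infty$, the primitives in $t$ of
$\varphi_L(t,Cz+\zeta_j(t))$ converge to those of $\psi_L(t,Cz+C\eta(t))$. By Lemma
\ref{cont}, for large $j$ the derivative bound on $\Ball_\delta$ also holds for
\[
\dot z=A_0z+\varphi_L(t,Cz+\zeta_j(t))-\varphi_L(t,\zeta_j(t)).
\]
Multiplying the state by $L$ proves the claim, with $\zeta=L\zeta_j$ on $[0,\tau)$.

\emph{Step 2: construction of the input.} Consider the auxiliary system
\begin{equation}\label{aux}
\dot\xi=A_0\xi+\varphi(t,C\xi+y(t)).
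\end{equation}
Its field differs from $F$ by at most $\ell|y(t)|$. Apply Step 1 with $r=c+2$. The
solution of $\dot\xi_0=A_0\xi_0+\varphi(t,\zeta(t))$, $\xi_0(0)=0$, is bounded on
$[0,\infty)$, since $A_0$ is Hurwitz. Let $\Xi=-\Xi$ be the finite set of real
$\omega$ at which $\mathcal H(\mathrm i\omega)$ has rank less than $p$. For a large
integer $N$, put $\mathcal T=N\tau+T+\lceil\sqrt N\rceil T$ and define $y$ in three
phases:
\begin{itemize}
\item On $[0,N\tau)$, let $y=\zeta-C\xi_0$. Then $\xi-\xi_0$ solves \eqref{err}, and
$y$ is bounded independently of $N$.
\item On $[N\tau,N\tau+T)$, let
$y(t)=\sum_{\omega\in\Xi}b_\omega e^{\mathrm i\omega(t-N\tau)}$, with coefficients
such that $\int_0^{N\tau+T}y(t)e^{-\mathrm i\omega t}dt=0$ for all $\omega\in\Xi$.
The Gram matrix of these exponentials is invertible and independent of $N$. So this
$y$ is uniquely determined, real, and of size $O(N)$.
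\item On $[N\tau+T,\mathcal T)$, let $y=0$.
\end{itemize}
Let $\Pi$ be the time-$\mathcal T$ map of \eqref{aux}. Since $\Pi_0$ fixes zero and
contracts $\Ball_r$,
\[
\|D\Pi\|\le e^{-\lambda_2N\tau+\ell(\mathcal T-N\tau)}\quad\text{on }\Ball_r .
\]
Lemma \ref{rob} on the first two phases and \eqref{pes} on the third give
\[
|\Pi(\xi)|\le c+c_1e^{-\mu T\sqrt N}\big(e^{-\lambda_2N\tau}|\xi|+N\big),
\qquad\forall\xi\in\R^n,
\]
with $c_1$ independent of $N$. Put $\theta=e^{-\lambda_1\mathcal T}$. For large $N$,
which we now fix, we have $\theta r<1$, $\|D\Pi\|<\theta$ on $\Ball_r$, and
$|\Pi(\xi)|\le\theta|\xi|+c+\frac12$. In case (b) we also require
$\theta':=ke^{-\mu\mathcal T}<\theta$, where $k,\mu$ are the PIES constants.

The Fej\'er means of the $\mathcal T$-periodic extension of $y$ are uniformly
bounded, converge to $y$ in $L^1(0,\mathcal T)$, and contain no frequency from $\Xi$.
Their period maps converge to $\Pi$ in $\mathcal C^1(\Ball_r)$ by Lemma \ref{cont},
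and uniformly on $\R^n$ by Gronwall's inequality. After replacing $y$ by such a
mean, we have
\begin{equation}\label{per}
\|D\Pi\|\le\theta\ \text{ on }\Ball_r,\qquad
|\Pi(\xi)|\le\theta|\xi|+c+1\ \text{ on }\R^n .
\end{equation}
Write $y=\sum y_\omega e^{\mathrm i\omega t}$, and solve
$\mathcal H(\mathrm i\omega)v_\omega=y_\omega$ with
$v_{-\omega}=\overline{v_\omega}$. For $v=\sum v_\omega e^{\mathrm i\omega t}$, the
periodic solution of $\dot w=A_0w+Bv$ satisfies $Cw=y$. The substitution $x=\xi+w$
turns \eqref{aux} into \eqref{add}. As these systems are periodic and globally
Lipschitz, it suffices to prove the required estimates for the iterates of $\Pi$.

\emph{Step 3: entrainment.} By \eqref{per},
\[
|\Pi^j(\xi)|\le\theta^j|\xi|+r_0,\qquad r_0:=\frac{c+1}{1-\theta}<r,
\]
and $\Pi$ is a $\theta$-contraction of $\Ball_r$ into itself, with fixed point
$\xi_*\in\Ball_{r_0}$. Every bounded set is mapped into $\Ball_r$ after finitely many
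steps. Hence
\begin{equation}\label{semi}
\sup_{j\ge0}\ \sup_{|\xi|\le r'}\theta^{-j}\|D\Pi^j(\xi)\|<\infty,\qquad\forall r'>0 .
\end{equation}
For $|\xi|>r$, let $j_1\ge1$ be the first integer with $\theta^{j_1}|\xi|\le r-r_0$.
If $j<j_1$, then $|\Pi^j(\xi)-\xi_*|\le\theta^j|\xi|+2r$ and $\theta^j|\xi|>r-r_0$.
If $j\ge j_1$, then $|\Pi^j(\xi)-\xi_*|\le2r\theta^{j-j_1}$ and
$\theta^{j_1-1}|\xi|>r-r_0$. Also, $|\xi|\le r|\xi-\xi_*|/(r-r_0)$. Therefore
$|\Pi^j(\xi)-\xi_*|\le c_2\theta^j|\xi-\xi_*|$ for a constant $c_2$ and all $j,\xi$.
Together with \eqref{semi}, this proves (a), with rate $\lambda_1$.

\emph{Step 4: global contraction.} Assume the hypotheses of (b). By the PIES property
and \eqref{gron},
\begin{equation}\label{coarse}
|\Pi(\xi+b)-\Pi(\xi)|\le\theta'|b|+c_3,\qquad\forall\xi,b\in\R^n .
\end{equation}
We claim that, uniformly for bounded $b$,
\begin{equation}\label{flat}
D\Pi(\xi+b)-D\Pi(\xi)\to0\quad\text{as }\dist(\xi,\mathcal N)\to\infty .
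\end{equation}
Adding an element of $\mathcal N$ to the initial state changes neither $C\xi(\cdot)$
nor any $D\Pi^j$. So consider solutions $\xi_j$ of \eqref{aux} with
$\xi_j(0)\perp\mathcal N$ and $|\xi_j(0)|\to\infty$. Along a subsequence,
$\xi_j/|\xi_j(0)|$ converges uniformly on $[0,\mathcal T]$ to a Lipschitz function
$z$ with $z(0)\notin\mathcal N$ and $|\dot z-A_0z|\le\ell|Cz|$ almost everywhere. For
every $t_1\in[0,\mathcal T]$,
\[
Cz(t)=Ce^{A_0(t-t_1)}z(t_1)+O\Big(\Big|\int_{t_1}^t|Cz(s)|\,ds\Big|\Big).
\]
If $z(t_1)\in\mathcal N$, Gronwall's inequality gives $Cz\equiv0$, and then
$z(0)\in\mathcal N$, which is false. So the first term vanishes at $t_1$ to a finite
order $d\ge0$. Gronwall's inequality now gives $Cz(t)=O(|t-t_1|^d)$, so the second
term is $O(|t-t_1|^{d+1})$. Thus the zeros of $Cz$ are isolated, and
$|C\xi_j(t)|\to\infty$ for all but finitely many $t$.

For bounded $b_j$, the solution starting from $\xi_j(0)+b_j$ stays at a bounded
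distance from $\xi_j$ on $[0,\mathcal T]$. By \eqref{slow} and dominated convergence,
the difference of the Jacobians along these two solutions tends to zero in
$L^1(0,\mathcal T)$. This proves \eqref{flat}.

Integrating \eqref{flat} along a segment and using \eqref{coarse}, we get
$|D\Pi(\xi)b|\le\theta'|b|+c_3+o(1)$, uniformly for $b$ on any fixed sphere. Take its
radius larger than $c_3/(\theta-\theta')$. Then there is $r'$ such that
$\|D\Pi(\xi)\|\le\theta$ whenever $\dist(\xi,\mathcal N)>r'$. Use this bound until an
orbit first comes within distance $r'$ of $\mathcal N$, and use \eqref{semi}, modulo
$\mathcal N$, from then on. We obtain $\|D\Pi^j\|\le c_4\theta^j$ on $\R^n$, which is
contraction with rate $\lambda_1$.
\end{proof}

The rates in Theorem \ref{t3} are finite because the drift is globally Lipschitz.
With superlinear damping, Theorem \ref{t2} yields arbitrary rates.

\begin{corollary}\label{poly}
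Let $B=I_n$, and let $F$ be a time-invariant polynomial field of degree $d\ge2$.
Suppose that the origin is asymptotically stable for its homogeneous part $F_d$ of
degree $d$. Then, for every $\lambda>0$, a smooth periodic input entrains \eqref{add}
with rate $\lambda$. If $J_F+J_F^\top$ is bounded above, the same input makes
\eqref{add} contractive with rate $\lambda$.
\end{corollary}
\begin{proof}
The scaling $x=Lz$, $s=L^{d-1}t$ gives $z'=F^L(z)+\tilde v$, where
$F^L(z)=L^{-d}F(Lz)$ tends to $F_d$ coefficientwise. It suffices to find an input
$\tilde v$ that works for all large $L$ with a rate independent of $L$.

By \cite{Ro}, there are $c_1>0$ and a positive definite $\mathcal C^1$ function $V$,
homogeneous of degree two, with $\nabla V\cdot F_d\le-2c_1V^{(d+1)/2}$. Choose $s_1$
such that the weaker inequality $V'\le-c_1V^{(d+1)/2}$ implies
$|z(s)|\le\frac12(s_1/s)^{1/(d-1)}$. Let $k\ge1$ bound the derivative of the
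time-$s_1$ map of $F_d$ on $\Ball_1$. By homogeneity, for every $\delta>0$ the
time-$s_1\delta^{1-d}$ map has derivative at most $k$ on $\Ball_\delta$.

Theorem \ref{t2} applies to $F_d$ with $\lambda=0$ and gives a curve $\eta$. Let
$\gamma$ be a smooth curve that leaves rest at the origin, follows $\eta$ for $N$
periods and returns to rest at the origin, the two transitions being independent of
$N$. The flow of $F_d+\tilde v$, with $\tilde v=\gamma'-F_d(\gamma)$, over this
excursion fixes zero. For large $N$, its derivative is at most $1/(4k)$ on some
$\Ball_\delta$. Complete the period with $\tilde v=0$ for a time $s_1\delta^{1-d}$.

For large $L$, the period map of $F^L+\tilde v$ has derivative at most $1/2$ on
$\Ball_\delta$, by Lemma \ref{cont}. It also maps $\R^n$ into $\Ball_\delta$, since
$F^L$ satisfies the weaker Lyapunov inequality outside a sublevel set of $V$ that
shrinks to the origin. Hence every solution is in this contracting regime after at
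most two periods. Since $V$ decreases outside a ball also under the input, we have
$|z(s)|\le c_2(1+|z(s_0)|)$ for $s\ge s_0$. This bound controls the transient for
large initial errors, and the local Lipschitz property controls it for bounded ones,
which gives entrainment. An upper bound on $J_F+J_F^\top$ bounds the growth of
displacements during the transient uniformly in the initial state, which gives
contraction.
\end{proof}

\section{Examples}
\subsection{Illustration for Theorem \ref{t1}}
Let $n=1$ and $G(x)=x+5xe^{-x^2}$. Since $G'(0)=6$ and
$G'(\sqrt{3/2})=1-10e^{-3/2}<0$, the hypothesis of \cite{AE} fails at every instant.
On the other hand, $G'\to1$ at infinity and $1\le G(x)/x\le6$. The flow of $-G$ has
derivative $G(x(t))/G(x(0))\le6e^{-t}$ for $x(0)\ne0$, so it is IES. Hence
\eqref{mult} can be made contractive with any rate, for every drift with
$\partial f/\partial x$ bounded above.

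\subsection{Illustration for Theorem \ref{t3}}
Consider the Li\'enard system with one input
\[
\dot x_1=x_2-\alpha(x_1),\qquad \dot x_2=-x_1+v .
\]
Let $\alpha$ be $\mathcal C^1$, with $\alpha'(y)\to2a_\pm$ and
$\alpha(y)=2a_\pm y+O(1)$ as $y\to\pm\infty$, where $|a_\pm|<1$. The damping is
arbitrary on bounded sets and may be negative on a half-line. Here
$\mathcal H(s)=1/(s^2+1)$, and \eqref{slow} holds.

Put $\omega_\pm=(1-a_\pm^2)^{1/2}$. The field differs by a bounded term from a
piecewise linear one, whose solutions make two half-turns in the times
$\pi/\omega_\pm$ with gains $e^{-\pi a_\pm/\omega_\pm}$. The flow of the latter over
$T_0=\pi/\omega_++\pi/\omega_-$ is therefore multiplication by $e^{-\mu_*T_0}$, where
\[
\mu_*=\frac{a_+\omega_-+a_-\omega_+}{\omega_++\omega_-}.
\]
By \eqref{gron} and Theorem \ref{t3}, an input enforcing contraction exists exactly
when $\mu_*>0$, that is, when $a_++a_->0$. The supremum of the achievable rates is
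then $\mu_*$.

\subsection{Entrainment without global contraction}
The two conditions in Theorem \ref{t3} are different. Take $B=I_2$, $a\ge0$ and
\[
F(x)=-x+\frac{a\,x_2}{\sqrt{1+|x|^2}}\begin{bmatrix}-x_2\\x_1\end{bmatrix}+g(x),
\]
where $g$ is any compactly supported $\mathcal C^1$ field. Assumption \ref{a2} and
\eqref{slow} hold. Up to a bounded term, $F$ is the homogeneous field given in polar
coordinates by $\dot r=-r$, $\dot\vartheta=a\sin\vartheta$. Its time-$t$ map
multiplies norms by $e^{-t}$ and has Lipschitz constant $e^{(a-1)t}$. So the supremum
of the entrainment rates is $1$ for every $a$. Contraction can be enforced if and
only if $a<1$, and the supremum of its rates is then $1-a$.

\section{Conclusion}
Open-loop contraction does not require a sign-definite input Jacobian. Under
Assumption \ref{a1}, incremental stability of the frozen input field replaces
definiteness on bounded sets. For additive inputs under Assumption \ref{a2}, the
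large-scale behavior of the unforced system decides whether entrainment is possible
and at what rate. Under \eqref{slow}, the same is true of global contraction.

Several questions remain. Theorem \ref{t2} is proved by contradiction, so it gives no
bound on the amplitude or bandwidth of the input. We have not determined what should
replace the PIES condition when \eqref{slow} fails, nor treated additive inputs for
nonperiodic drifts. Finally, for $B=I_n$ and no growth condition, an absorbing ball
guarantees a locally stable forced periodic solution. We do not know whether a
globally attractive one can always be obtained.

\end{document}
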